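# Optimal Client Selection for Federated Learning via Lie Brackets

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex problems, federated averaging with diverse client selection (DivFL) has mean squared error $O(1/T)+O(\epsilon)$ after $T$ rounds, where $\epsilon$ measures how well the selected clients approximate the full gradient. Unbiased sampling removes the second term. The first term reflects the noise in local updates, and it appears in the guarantees of existing selection rules. We show that selection can beat this term as well, and we determine by how much. The answer depends on an integer $\rho$, the *diversity depth*, which is the length of Lie brackets of client gradients needed to span the parameter space at the optimum. For smooth losses satisfying a generic rank condition and $\rho\ge2$, our rule attains error $O(T^{-\rho/(\rho-1)})$ with ordinary local SGD and uniform averaging. On every such problem with nondegenerate noise, we prove a matching lower bound for all selection rules, aggregation weights and predetermined stable step sizes. For $\rho=1$ the error is $\exp(-\Omega(\sqrt T))$, which is also tight when the noise is large.

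## 1 Introduction

In federated learning, a server trains a model by repeatedly sending it to a few clients and averaging the results of their local stochastic gradient steps (McMahan et al., 2017). Once the local solver and the averaging rule are fixed, the server's main remaining decision is which clients to use.

Balakrishnan et al. (2022) proposed DivFL, which inspects the gradients of all clients and selects a representative subset by submodular maximization. Their main theorem states that
$$\mathbb E\|w_T-w^*\|^2\le O(1/T)+O(\epsilon),$$
provided that the subset approximates the full gradient within $\epsilon$. Even a perfect approximation leaves the $1/T$ term, since full participation also suffers from gradient noise. However, differences between clients have a second use. Different clients move the model in different directions, so later selections can cancel the noise of earlier rounds. The *order* of the selections also produces motion in directions that no combination of client gradients provides.

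In this paper, we determine the best rate that selection can obtain from these effects. We introduce the diversity depth $\rho$ and a selection rule, `SteerFL`. Without knowing $\rho$, the rule attains error $O(T^{-\rho/(\rho-1)})$ on generic smooth problems with $\rho\ge 2$, and $O(1/T)$ on all smooth strongly convex problems. It needs no gradient approximation assumption and has no error floor. It observes only the average gradient, at $O(\log T)$ rounds. We prove that the exponent is optimal problem by problem. For example, with $N$ clients in dimension $N\le d\le (N-1)(N+2)/2$, the optimal rate is generically $\Theta(T^{-2})$, although the noise acts in directions orthogonal to every client gradient at the optimum. These results concern the dependence on $T$. The constants depend on the problem and can be very large.

## 2 Background and Related Work

We study the objective
$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{k=1}^N F_k(w),$$
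where each $F_k$ is $L$-smooth and $\mu$-strongly convex. Let $w^*$ be the minimizer, and put $g_k=\nabla F_k(w^*)$ and $H=\nabla^2f(w^*)$. In round $t$, each client $k$ in a set $S_t$ starts from $w^k_{t,0}=w_t$ and takes $E$ noisy steps, after which the server aggregates:
$$w^k_{t,i+1}=w^k_{t,i}-\eta_t\big(\nabla F_k(w^k_{t,i})+\zeta^k_{t,i}\big),\qquad w_{t+1}=\sum_{k\in S_t}\gamma_{t,k}\,w^k_{t,E}.\tag{1}$$
A *selection method* fixes step sizes $\eta_0,\dots,\eta_{T-1}\in[0,1/L]$ before the run, chooses $S_t$ and convex weights $\gamma_{t,k}$ at the start of round $t$, and outputs $w_T$. Our algorithms use $|S_t|=K$ and $\gamma_{t,k}=1/K$, for any given $1\le K<N$ and $E\ge1$. Our lower bounds allow arbitrary sets and weights, chosen with complete knowledge of the problem.

**Client Selection in Federated Learning.** DivFL builds on the gradient coresets of Mirzasoleiman et al. (2020). Later diversity-based methods, using regularized submodular objectives (Castillo et al., 2024) or determinantal scheduling (Xu et al., 2026), also have bounds with a selection bias term, as does loss-based selection (Cho et al., 2020). Unbiased sampling gives $O(1/T)$ without bias (Li et al., 2020). Importance sampling (Chen et al., 2020), clustered sampling (Fraboni et al., 2021) and control variates (Karimireddy et al., 2020) reduce the cost of heterogeneity, but leave the term due to local noise. To our knowledge, no earlier guarantee for (1) under nondegenerate noise decays faster than $1/T$.

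**Steering a Learner.** Faster rates are known when the component gradients are exact and only their order is chosen. GraB attains $\tilde O(T^{-2})$ (Lu et al., 2022). Closest to our work, Rajput et al. (2022) show that well-chosen permutations give exponential convergence in one dimension, by constructing a trajectory that ends at the minimizer. We also use such a trajectory, but must follow it under noise and in any dimension. Iterative machine teaching chooses examples to drive a learner to a known target (Liu et al., 2017) and has been formulated as optimal control (Lessard et al., 2019). Lie brackets have been used to predict the effect of training order (Rukhovich et al., 2025; Sweeney, 2026) and to study the controllability of learners in games (Zhang et al., 2026).

**Tools from Geometric Control.** We use the Chen–Fliess expansion (Chen, 1957; Fliess, 1981), the accessibility argument of Krener (1974), and the construction behind privileged coordinates (Bellaïche, 1996). Planning in a free nilpotent group follows Lafferriere & Sussmann (1991). The principle that a bracket of length $m$ gives displacement $\tau^m$ in time $\tau$ underlies the ball–box theorem (Nagel et al., 1985). We prove the versions that we need. Our contribution is the resulting optimal rate under gradient noise, together with a rule that attains it without a model of the losses.

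## 3 Steered Client Selection

We first define the measure of diversity. We then express selection as the control of a differential equation, and finally give the algorithm. Throughout this section the losses are infinitely differentiable.

### 3.1 Diversity Depth

The Lie bracket of two vector fields is $[X,Y]=(DY)X-(DX)Y$. For instance,
$$[\nabla F_i,\nabla F_j]=\nabla^2F_j\,\nabla F_i-\nabla^2F_i\,\nabla F_j$$
is the leading effect of exchanging the order of clients $i$ and $j$. The *length* of an iterated bracket is the number of client gradients in it, so each $\nabla F_k$ has length one. Let $\mathcal L_m$ be the real linear span of the brackets of length at most $m$, and let $V_m=\{Y(w^*):Y\in\mathcal L_m\}$. The **diversity depth** is
$$\rho=\min\{m\ge1: V_m=\mathbb R^d\},$$
with $\rho=\infty$ if there is no such $m$.

### 3.2 Selection as a Control

Suppose that the server selects a *lead* client $i$ and $K-1$ other clients uniformly at random. The mean of $-\frac1K\sum_{k\in S_t}\nabla F_k$ is then
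$$X_i=-\alpha\nabla F_i-(1-\alpha)\nabla f,\qquad \alpha=\frac{N-K}{K(N-1)}>0.$$
The fields $X_i$ have average $-\nabla f$ and the same linear span as the $\nabla F_i$.

A *control* of duration $\tau$ is a piecewise constant map $u$ from $[0,\tau]$ to the probability simplex in $\mathbb R^N$. Let $\Phi_u(w)$ be the endpoint of the solution of $\dot x=\sum_iu_iX_i(x)$ started at $w$. To *execute $u$ in $n$ rounds*, split $[0,\tau]$ into $n$ equal slots and use step size $\tau/(nE)$. In each round, draw the lead from the average of $u$ over the corresponding slot. The *uniform control* $u\equiv(1/N,\dots,1/N)$ gives ordinary random sampling.

We use two further operations. A *reset* with budget $n$ executes the uniform control of duration $1/\mu$ in $2^i$ rounds, for each $i$ with $L/\mu\le2^i\le n$ in increasing order. It takes fewer than $2n$ rounds. A *poll* returns the exact value of $\nabla f$ at the current model. This is less information than the analyzed version of DivFL uses, namely every $\nabla F_k$ in every round. Polls affect only the choice of clients.

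### 3.3 Feedback Selection of Clients

Put $s=\max\{d,2\}$. Let $\mathcal A$ be the algebra of polynomials in noncommuting letters $e_1,\dots,e_N$, with words longer than $s$ set to zero. We take the words $e_I=e_{i_1}\cdots e_{i_m}$ to be orthonormal. If $u$ takes the values $c^1,\dots,c^m$ for times $t_1,\dots,t_m$, its *signature* is
$$\operatorname{Sig}(u)=\exp\Big(t_1\sum_ic^1_ie_i\Big)\cdots\exp\Big(t_m\sum_ic^m_ie_i\Big)\in\mathcal A.$$
Concatenating controls multiplies their signatures. Define $(\delta_\tau u)(t)=u(t/\tau)$ and $\delta_\tau e_I=\tau^{|I|}e_I$, so that $\operatorname{Sig}(\delta_\tau u)=\delta_\tau\operatorname{Sig}(u)$. Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by the letters. Let $\mathfrak g_0\subset\mathfrak g$ consist of the elements whose degree-one coefficients sum to zero.

We fix three families of controls that depend only on $N$ and $d$. The existence of the first two is proved in Lemma 2 in Appendix A.

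- **Short probes.** Controls $\pi_1,\dots,\pi_{M_1}$ of duration at most $1$ whose signatures, together with $1$, form a basis of $\mathcal A$.
- **Corrections.** Controls $u^Z$ of duration $1$, indexed by a closed ball $\mathcal Z$ of positive radius about $0$ in $\mathfrak g_0$, such that $\operatorname{Sig}(u^Z)=\operatorname{Sig}(u^0)\exp(Z)$.
- **Long probes.** Let $\mathcal V$ be the space of tuples $v=(v_1,\dots,v_d)$ of zero-sum vectors in $\mathbb R^N$. For $\|v\|\le1/N$, the control $q^v$ equals $(1/N,\dots,1/N)+v_l$ on the $l$-th of $d$ equal subintervals of $[0,1]$. Fix a set $\mathcal N$ of $M_2$ points in the unit ball of $\mathcal V$ on which interpolation by polynomials of degree at most $2s+1$ is uniquely solvable.

The time scales are
$$\lambda=T^{-1/(8s)},\qquad\kappa=\lambda^4,\qquad\tau_j=2^{-j}\lambda^2 .$$
For $2\le m\le s$, let $J_m$ be the first $j$ with $\tau_j^{m-1}\le T^{-1/2}$, and put $J=J_2$. With $d_j$ the distance from $j$ to $\{0,J_2,\dots,J_s\}$, the round budgets are
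$$n=\Big\lfloor\frac{T}{3(M_1+M_2+1)+4s}\Big\rfloor,\qquad n_j=\lceil2^{-d_j}n\rceil .$$
Finally, put $u_j^Z=\delta_{\tau_j}u^Z$ and
$$\theta_j=\big(\operatorname{Sig}(u_j^0)\cdots\operatorname{Sig}(u_J^0)\big)^{-1},\qquad\theta_{J+1}=1.$$
The element $\theta_j$ describes the point from which the controls $u_j^0,\dots,u_J^0$ lead exactly to $w^*$.

---

**Algorithm 1** `SteerFL`

**Input:** $T,K,E,\mu,L,w_0$. All resets have budget $n$.

1. For each $a\le M_1$: reset, poll, execute $\delta_\kappa\pi_a$ in $n$ rounds, and poll again. Let $\hat P:\mathcal A\to\mathbb R^d$ be the linear map with $\hat P(1)=0$ that sends each $\operatorname{Sig}(\delta_\kappa\pi_a)$ to its second poll minus its first.
2. For each $v\in\mathcal N$: reset, execute $q^{\lambda v}$ in $n$ rounds, and poll. Let $\hat\Psi:\mathcal V\to\mathbb R^d$ be the polynomial of degree at most $2s+1$ that interpolates these polls on $\lambda\mathcal N$.
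3. Reset. If the $d$-th singular value of $D\hat\Psi(0)$ is below $\lambda$, replace the controls in steps 4 and 5 by uniform controls with the same durations and numbers of rounds.
4. Execute $q^{\hat v}$ in $n$ rounds, where $\hat v$ minimizes $\|\hat\Psi(v)-\hat P(\theta_0)\|$ over $\|v\|\le\lambda$.
5. For $j=0,\dots,J$: poll at the current model $w$, and execute $u_j^{Z_j}$ in $n_j$ rounds, where
$$Z_j\in\operatorname*{argmin}_{Z\in\mathcal Z}\big\|\nabla f(w)-\hat P(\theta_j)+\hat P\big(\theta_j\operatorname{Sig}(u_j^Z)\big)-\hat P(\theta_{j+1})\big\|.\tag{2}$$
6. **Return** the current model.

---

Ties are broken lexicographically. For large $T$ we have $\sum_jn_j\le3sn+J+1\le4sn$, so at most $T$ rounds are used. Any remaining rounds get step size zero. All step sizes are predetermined, and for large $T$ they are at most $1/L$. The number of polls is $2M_1+M_2+J+1=O(\log T)$. Every decision depends on the polled vectors only through their norms and pairwise distances, so the selector need not see the model or any update.

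## 4 Convergence Analysis

We allow heterogeneous clients, partial participation and local updates. The first two assumptions follow from those of Balakrishnan et al. (2022), whose bound on the stochastic gradients implies bounded noise.

**Assumption 1.** *All $F_k$ are $L$-smooth and $\mu$-strongly convex.*

**Assumption 2** (Noise). *Order the noise vectors in (1) by round, then by local step, then by client. Given everything earlier, including the server's choices for the current round, each has mean zero and norm at most $\sigma$.*

We do not use their assumption on the gradient approximation error. We add two assumptions on the losses.

**Assumption 3.** *All $F_k$ are infinitely differentiable.*

**Assumption 4** (Rank condition). *The vectors $H^jg_k$, for $0\le j<d$ and $k\in[N]$, span $\mathbb R^d$.*

Assumption 3 holds for regularized least squares and logistic regression. Assumption 4 is Kalman's controllability condition. It holds generically in every dimension, even with two clients (Proposition 1). Since $[\nabla f,Y](w^*)=-HY(w^*)$ for every field $Y$, it implies $\rho\le d$. The last assumption is used only for lower bounds.

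**Assumption 5** (Nondegeneracy). *The conditional covariance of every noise vector is at least $\sigma_0^2I$ for some $\sigma_0>0$, and $w_0\ne w^*$.*

**Setup.** Constants $c,C>0$ and those in $O(\cdot)$ may depend on the losses, the noise parameters, $w_0$, $d$, $N$, $K$ and $E$. They never depend on $T$ or on a stage index. We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. We write $Y=O_*(a)$ if $\|Y\|_p\le C_pa$ for every finite $p$. The first lemma compares the actual iterates with the flow.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $u$ be a control of predetermined duration $\tau\le\max\{1,1/\mu\}$, chosen using the past. If $u$ is executed from the current model $w$ in $n\ge L\tau$ rounds, the resulting model is*
$$\Phi_u(w)+O_*(\tau/\sqrt n).$$
*A reset with budget $n\ge 2L/\mu$ ends at $w^*+O_*(n^{-1/2})$.*

**Theorem 1** (Convergence of Algorithm 1). *Under Assumptions 1–3, for all sufficiently large $T$, Algorithm 1 satisfies $\mathbb E\|w_T-w^*\|^2\le C/T$. If Assumption 4 also holds and $\rho\ge2$, then*
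$$\mathbb E\|w_T-w^*\|^2\le C\,T^{-\rho/(\rho-1)}.$$

**Theorem 2** (Lower bound). *Under Assumptions 1–3 and 5, for every integer $m$ with $2\le m\le\rho$ there is $c>0$ such that every selection method satisfies, for every $T\ge1$,*
$$\mathbb E\|w_T-w^*\|^2\ge c\,T^{-m/(m-1)}.$$

Thus the optimal error is $\Theta(T^{-\rho/(\rho-1)})$ on every problem that satisfies Assumptions 1–5 and has $\rho\ge2$. Nonuniform weights and larger sets of clients do not improve the exponent. Some diversity condition is necessary: if $\rho=\infty$, Theorem 2 excludes the rate $T^{-1-a}$ for every $a>0$.

At depth one, a simpler rule beats every power of $T$.

**Theorem 3** (Depth one). *Let Assumptions 1 and 2 hold, and suppose that the $g_k$ span $\mathbb R^d$.*

*(a) Run $\lfloor\sqrt T\rfloor$ stages of $\lfloor\sqrt T\rfloor$ rounds, with step size $2^{-i}/L$ in stage $i=0,1,\dots$. In every round, select the $K$ clients with the largest values of $\langle\nabla F_k(w_t),\nabla f(w_t)\rangle$. Then $\mathbb E\|w_T-w^*\|^2\le Ce^{-c\sqrt T}$.*

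*(b) Let Assumption 5 hold. Suppose that there are a unit vector $z$, a number $G'>\max_k\|g_k\|$ and $\beta>0$ such that, for every noise vector $\zeta$, each of the two events $\pm\langle\zeta,z\rangle\ge G'$ has conditional probability at least $\beta$. Then every selection method has $\mathbb E\|w_T-w^*\|^2\ge ce^{-C\sqrt T}$.*

We outline the argument for Theorems 1 and 2; the full proofs are in Appendix A. Consider the final stretch of the run, of duration $\tau$ in the time scale of the flow. It contains at most $T$ rounds, so it accumulates noise of order at least $\tau/\sqrt T$. In the hardest direction, selection can move the model by only about $\tau^\rho$ during this stretch. The two quantities are equal at $\tau_*=T^{-1/(2(\rho-1))}$, which gives the squared error $\tau_*^{2\rho}=T^{-\rho/(\rho-1)}$.

For the upper bound, the difficulty is that gradient steps cannot be reversed. A model close to $w^*$ therefore need not be able to reach $w^*$ quickly. Algorithm 1 first moves *away* from $w^*$, onto a trajectory that ends at $w^*$ and along which errors of order $\tau_j^\rho$ can be corrected in every direction. Each stage then cancels the noise of the preceding one, down to the scale $\tau_*$.

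## 5 Examples

### 5.1 Generic Problems

**Proposition 1.** *Fix $N\ge2$, $d$, $w^*$, and the derivatives of order at least three of the $F_k$ at $w^*$. For Lebesgue-almost every choice of the gradients $g_k$, subject to $\sum_kg_k=0$, and of the symmetric Hessians $\nabla^2F_k(w^*)$, Assumption 4 holds and:*

1. *$\rho=1$ if and only if $d\le N-1$;*
2. *$\rho\le2$ if and only if $d\le(N-1)(N+2)/2$;*
3. *if $N\ge3$, then $\log_Nd\le\rho\le1+\lceil\log_{N-1}d\rceil$.*

The proof is in Appendix B. With $100$ clients, for example, the optimal error is generically $\Theta(T^{-2})$ for $100\le d\le5049$. For $N\ge3$ and $d\ge N$, the optimal exponent is generically $1+\Theta(\log N/\log d)$.

### 5.2 Explicit Problems

Let $d=K=1$, $N=3$ and $F_k(w)=\frac12(w-a_k)^2$ with $a=(-1,-1,2)$. Greedy facility location always selects a client with $a_k=-1$. With step sizes of order $1/t$, the iterates tend to $-1$ although $w^*=0$, so the error floor of DivFL does occur. Here $\rho=1$, and Theorem 3 gives error $Ce^{-c\sqrt T}$.

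Next let $N=2$, $K=1$ and $F_\pm(w)=\frac12w^\top Hw\pm\mathbf 1^\top w$, with $H=\operatorname{diag}(1,\dots,d)$ and $d\ge2$. The brackets of length $m\ge2$ span the constant field $H^{m-1}\mathbf 1$. By the Vandermonde determinant, Assumption 4 holds and $\rho=d$. Hence every exponent $2,\frac32,\frac43,\dots$ occurs.

## 6 Conclusion

Client selection can cancel gradient noise, and the diversity depth determines how much. On generic smooth problems of depth $\rho\ge2$, the bound $O(1/T)+O(\epsilon)$ can be replaced by the optimal rate $\Theta(T^{-\rho/(\rho-1)})$, with the same local solver and uniform averaging.

The results have limits. As in the analysis of DivFL, the selector has exact gradient information that does not enter the update. A server allowed to step along that information could simply run gradient descent. The lower bounds assume predetermined step sizes, and the algorithms need the horizon $T$. Algorithm 1 uses on the order of $N^s$ short probes, so it establishes the exponent but is not a practical method. Attaining the same exponent with moderate constants remains open.

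## Appendix

## A Complete Convergence Analysis

### A.1 Following a Control

Let $\mathcal B$ be the closed ball about $w^*$ of radius
$$R=1+\|w_0-w^*\|+(\sigma+\max_k\|g_k\|)/\mu.$$
For $\eta\le1/L$, the map $w\mapsto w-\eta\nabla F_k(w)$ is $(1-\eta\mu)$-Lipschitz. A local step from $\mathcal B$ therefore ends within $(1-\eta\mu)R+\eta(\|g_k\|+\sigma)\le R$ of $w^*$. Thus all iterates of every selection method stay in $\mathcal B$, and all stochastic gradients are bounded by a constant $G$.

A convex combination of the $X_i$ is minus the gradient of a convex combination of the $F_k$. Hence the flow of a control of duration $\tau$ preserves $\mathcal B$ and is $e^{-\mu\tau}$-Lipschitz.

Put $h_t=E\eta_t$. The local iterates of round $t$ lie within $Gh_t$ of $w_t$, so
$$w_{t+1}=w_t-h_t\sum_{k\in S_t}\gamma_{t,k}\nabla F_k(w_t)+h_t\xi_t+O(h_t^2),\qquad \xi_t=-\frac1E\sum_{k,i}\gamma_{t,k}\zeta^k_{t,i}.\tag{3}$$
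The vector $\xi_t$ has norm at most $\sigma$. It has mean zero given the past and the server's choices for round $t$.

**Proof of Lemma 1.** Let $h=\tau/n$ and number the rounds from $0$. Let $\bar X_t$ be the average of $\sum_iu_iX_i$ over slot $t$; it is $L$-Lipschitz. Adding the client sampling error to $\xi_t$ in (3) gives
$$w_{t+1}=w_t+h\bar X_t(w_t)+h\xi_t'+O(h^2),$$
where the $\xi'_t$ are bounded martingale differences. The flow at times $th$ satisfies $x_{t+1}=x_t+h\bar X_t(x_t)+O(h^2)$. By Azuma's inequality in each coordinate, for $m\le n$,
$$\|w_m-x_m\|_p\le Lh\sum_{t<m}\|w_t-x_t\|_p+C_ph\sqrt n+Cnh^2 .$$
The discrete Gronwall inequality gives the first claim.

For a reset, let $a_i$ be the $L^p$ distance to $w^*$ after the block of $2^i$ rounds. The uniform flow fixes $w^*$, so $a_i\le e^{-1}a_{i-1}+C_p2^{-i/2}$. Since $e^{-1}<2^{-1/2}$ and the initial distance is at most $R$, we obtain $a_i\le C_p'2^{-i/2}$. ∎

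### A.2 Existence of the Control Families

**Lemma 2.** *The short probes and corrections of Section 3.3 exist. The switching times of $u^Z$ can be chosen continuous in $Z$.*

**Proof.** For a word $I=(i_1,\dots,i_m)$ and $t\in(0,\infty)^m$, put
$$\Gamma_I(t)=\exp(t_1e_{i_1})\cdots\exp(t_me_{i_m}).$$
This is the signature of a control of duration $\sum_lt_l$. It is a polynomial in $t$, and the coefficient of $t_1\cdots t_m$ is $e_I$. A linear functional that vanishes on all signatures of duration at most $1$ therefore vanishes on every word. So these signatures span $\mathcal A$, and the short probes exist.

For the corrections we use Krener's argument. Each $\Gamma_I$ maps into the Lie group $\mathcal G=\exp(\mathfrak g)$. Choose $I$ and $t^0$ so that the rank of $D\Gamma_I(t^0)$ is maximal over all words and all positive times. The rank is constant near $t^0$, so the image of a small neighborhood of $t^0$ is a submanifold $\mathcal M$.

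Each left-invariant field $x\mapsto xe_i$ is tangent to $\mathcal M$. Otherwise, appending a factor $\exp(t'e_i)$ would raise the rank at $t'=0$, and hence at small $t'>0$. The brackets of these fields are then tangent too, so $\dim\mathcal M=\dim\mathcal G$. Thus $\Gamma_I$ is a submersion at $t^0$. Dilations are automorphisms of $\mathcal G$, so we may assume $\sum_lt_l^0=1$.

A local right inverse gives positive times $t(Z)$, continuous in small $Z\in\mathfrak g$, with $\Gamma_I(t(Z))=\Gamma_I(t^0)\exp(Z)$. The duration of a control is the sum of the degree-one coefficients of its signature. It therefore equals $1$ when $Z\in\mathfrak g_0$. ∎

### A.3 Accuracy of the Probes

In the analysis we also use *signed controls*, whose values are vectors of $\ell_1$ norm at most $1$. Their flows and signatures are defined by the same formulas. Reversing a control in time and negating it inverts both its flow and its signature.

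Let vector fields act on functions by directional differentiation, and write $X_I=X_{i_1}\cdots X_{i_m}$. Define a linear map $P:\mathcal A\to\mathbb R^d$ by
$$P(1)=0,\qquad P(e_I)=(X_I\nabla f)(w^*).$$
The coefficient of $e_I$ in $\operatorname{Sig}(u)$ is the iterated integral $\int_{t_1<\dots<t_m}u_{i_1}(t_1)\cdots u_{i_m}(t_m)\,dt$. For duration $\tau$ its absolute value is at most $\tau^{|I|}$. Applying the fundamental theorem of calculus $s+1$ times along the flow gives the Chen–Fliess expansion
$$\nabla f(\Phi_u(w^*))=P(\operatorname{Sig}(u))+O(\tau^{s+1}),\tag{4}$$
uniformly over signed controls of duration $\tau\le1$.

For an ordinary control of duration $\tau$ and $w,w'\in\mathcal B$, we also have
$$\nabla f(\Phi_u(w))-\nabla f(\Phi_u(w'))=\nabla f(w)-\nabla f(w')+O(\tau\|w-w'\|).\tag{5}$$
Indeed, the derivative of $\nabla f$ along the flow is $\sum_iu_iX_i\nabla f$, which is Lipschitz on $\mathcal B$, and the flow is nonexpansive.

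**Lemma 3.** *Let $m_j$ be the supremum of $\|\hat P(\operatorname{Sig}(u))-\nabla f(\Phi_u(w^*))\|$ over signed controls of duration at most $3\tau_j$. Then*
$$m_j=O_*\big(\tau_jT^{-1/2}+\tau_0\tau_j^s\big).$$

**Proof.** Note that $n\asymp T$ and $T^{-1/2}=\kappa^s$. A short probe starts at $w^*+O_*(\kappa^s)$ and has duration at most $\kappa$. By Lemma 1, (5) and (4), the difference of its two polls is
$$P(\delta_\kappa\operatorname{Sig}(\pi_a))+O_*(\kappa^{s+1}).$$
So $(\hat P-P)\circ\delta_\kappa$ is $O_*(\kappa^{s+1})$ on a fixed basis of $\mathcal A$. Hence there is $\Lambda=O_*(1)$ with $\|(\hat P-P)e_I\|\le\Lambda\kappa^{s+1-|I|}$ for all $I$. For any signed control of duration at most $3\tau_j$,
$$\|(\hat P-P)\operatorname{Sig}(u)\|\le C\Lambda\sum_{l=1}^s\tau_j^l\kappa^{s+1-l}\le C\Lambda\big(\tau_j\kappa^s+\tau_j^s\kappa\big).$$
Add the remainder in (4), and use $\kappa,\tau_j\le\tau_0$. ∎

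Define $\Psi(v)=\nabla f(\Phi_{q^v}(w^*))$. This map is smooth near $0\in\mathcal V$, and $\Psi(0)=0$.

**Lemma 4.** *The derivative $D\Psi(0)$ is onto if and only if Assumption 4 holds. Moreover,*
$$\sup_{\|v\|\le\lambda}\|\hat\Psi(v)-\Psi(v)\|=O_*(\tau_0^{s+1}).$$
*Outside an event of probability $O(T^{-2})$, step 3 switches to uniform controls exactly when Assumption 4 fails.*

**Proof.** On the $l$-th subinterval, the linearized flow is $\dot x=-Hx-\alpha\sum_kv_{l,k}g_k$. With $A=e^{-H/d}$, integration gives
$$D\Psi(0)v=-\alpha(I-A)\sum_{l=1}^dA^{d-l}\sum_kv_{l,k}g_k .$$
The matrix $I-A$ is invertible. Since $\sum_kg_k=0$, the zero-sum combinations of the $g_k$ fill their span. Since $H$ is symmetric and the exponential is injective on its spectrum, the polynomials of degree less than $d$ in $A$ and in $H$ form the same space. This proves the first claim.

By Lemma 1, the long probe at $\lambda v$ returns $\Psi(\lambda v)+O_*(T^{-1/2})$. Let $\Psi_0$ be the Taylor polynomial of $\Psi$ of degree $2s+1$. It differs from $\Psi$ by $O(\lambda^{2s+2})$ on the ball of radius $\lambda$, and $T^{-1/2}\le\lambda^{2s+2}=\tau_0^{s+1}$. The polynomial $v\mapsto(\hat\Psi-\Psi_0)(\lambda v)$ is thus $O_*(\lambda^{2s+2})$ on $\mathcal N$, and so are its coefficients. This gives the uniform bound, and also
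$$D\hat\Psi(0)-D\Psi(0)=O_*(\lambda^{2s+1}).$$
By Markov's inequality for the eighth moment, this difference has norm below $\lambda$ outside an event of probability $O(\lambda^{16s})=O(T^{-2})$. The $d$-th singular value of $D\Psi(0)$ is either zero or a positive constant, so the last claim follows for large $T$. ∎

### A.4 Proof of Theorem 1

The iterates are bounded. By Lemma 4, at an additive cost of $O(T^{-2})$ we may therefore analyze the algorithm with the decision in step 3 fixed to be the correct one.

If Assumption 4 fails, only uniform controls follow the last reset. Their flows fix $w^*$ and are nonexpansive. Since $d_j\le j$, Lemma 1 gives
$$\|w_T-w^*\|_2\le CT^{-1/2}\Big(1+\sum_j\tau_j2^{j/2}\Big)\le CT^{-1/2}.$$

Now let Assumption 4 hold. The argument below uses only $V_\rho=\mathbb R^d$ and $2\le\rho\le s$. If the depth is one, it applies with $\rho$ replaced by $2$.

**The reference trajectory.** Put $p_{J+1}=w^*$ and $p_j=\Phi_{u_j^0}^{-1}(p_{j+1})$. The point $p_j$ is reached from $w^*$ by a signed control of duration at most $2\tau_j$ with signature $\theta_j$. In particular, $p_j=w^*+O(\tau_j)$, which lies in $\mathcal B$ for large $T$. Define
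$$D_j(Z)=\nabla f\big(\Phi_{u_j^Z}(p_j)\big)-\nabla f(p_{j+1}).$$

**Lemma 5.** *There is $c_0>0$ such that, for all $0\le j\le J$ and $\|y\|\le c_0\tau_j^\rho$, some $Z\in\mathcal Z$ satisfies $D_j(Z)=y+O(\tau_j^{\rho+1})$.*

**Proof.** For $W\in\mathfrak g$, substituting $X_i$ for $e_i$ gives a vector field $X_W$, and $P(W)=HX_W(w^*)$. Since $V_\rho=\mathbb R^d$, the map $P$ sends the Lie elements of degree at most $\rho$ onto $\mathbb R^d$. Since $P(e_1+\dots+e_N)=0$, it also sends those in $\mathfrak g_0$ onto $\mathbb R^d$.

For small $c_0$, we can therefore find $W=W_1+\dots+W_\rho\in\mathcal Z$, with $W_l$ homogeneous of degree $l$, such that $P(W)=y/\tau_j^\rho$. Let $Z=\sum_l\tau_j^{\rho-l}W_l$. Then $Z\in\mathcal Z$ and $\delta_{\tau_j}Z=\tau_j^\rho W$. Using $\theta_{j+1}=1+O(\tau_j)$, we get
$$\theta_j\operatorname{Sig}(u_j^Z)=\theta_{j+1}\exp(\tau_j^\rho W)=\theta_{j+1}+\tau_j^\rho W+O(\tau_j^{\rho+1}).$$
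Apply $P$, and use (4) for both terms of $D_j(Z)$, recalling that $s\ge\rho$. ∎

Let $w^{(j)}$ be the model at the start of stage $j$ of step 5, so that $w^{(J+1)}=w_T$. Put
$$y_j=\nabla f(w^{(j)})-\nabla f(p_j),\qquad x_j=\big(\|y_j\|-c_0\tau_j^\rho\big)_+ .$$
Thus $x_j$ is the part of the deviation that exceeds the range of Lemma 5. Strong convexity gives $\|w^{(j)}-p_j\|\le\|y_j\|/\mu$.

**Reaching the trajectory.** We have $\nabla f(p_0)=O(\lambda^2)$, and $\Psi$ is a submersion at $0$. For large $T$, some $v$ with $\|v\|\le\lambda$ therefore satisfies $\Psi(v)=\nabla f(p_0)$. By the choice of $\hat v$,
$$\|\Psi(\hat v)-\nabla f(p_0)\|\le2\sup_{\|v\|\le\lambda}\|\hat\Psi(v)-\Psi(v)\|+2m_0 .$$
Lemmas 1, 3 and 4 now give
$$y_0=O_*(\tau_0^{s+1}).\tag{6}$$

**One correction.** The vector inside the norm in (2) differs from $y_j+D_j(Z)$ by at most $3m_j$, uniformly in $Z$. By Lemma 5,
$$\|y_j+D_j(Z_j)\|\le x_j+C\tau_j^{\rho+1}+6m_j .$$
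By Lemma 1 and (5),
$$y_{j+1}=y_j+D_j(Z_j)+O(\tau_j\|y_j\|)+O_*(\tau_j/\sqrt{n_j}).$$
Use $\|y_j\|\le x_j+c_0\tau_j^\rho$, Lemma 3, and $d_j\le|j-J_\rho|$. We obtain $\|y_{j+1}\|\le(1+C\tau_j)x_j+\nu_j$, where $\nu_j\ge0$ and
$$\nu_j=O_*\big(\tau_jT^{-1/2}2^{|j-J_\rho|/2}+\tau_0\tau_j^\rho\big).\tag{7}$$
Consequently $x_{j+1}\le(1+C\tau_j)x_j+(\nu_j-c_0\tau_{j+1}^\rho)_+$. Since $\sum_j\tau_j\le2$,
$$x_{J+1}\le C\Big(x_0+\sum_{j=0}^J\big(\nu_j-c_0\tau_{j+1}^\rho\big)_+\Big).\tag{8}$$

**Summing the errors.** Let $\tau_*=\tau_{J_\rho}$. Then $\tau_*^{\rho-1}\asymp T^{-1/2}$, and $1/T\le C\tau_*^\rho$ because $\rho\ge2$. We use the identity $\tau_0^{4s}=1/T$ and the inequality $(a-b)_+\le a^{4s}/b^{4s-1}$ for $a\ge0$, $b>0$.

First, (6) gives $\|x_0\|_2\le C\tau_0^{\rho+4s}\le C/T$.

Next let $j=J_\rho-i$ with $i\ge0$. Since $T^{-1/2}\le C\tau_j^{\rho-1}2^{-i}$, (7) gives $\nu_j=O_*\big(\tau_j^\rho(2^{-i/2}+\tau_0)\big)$. Therefore
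$$\big\|(\nu_j-c_0\tau_{j+1}^\rho)_+\big\|_2\le C\tau_j^\rho\big(2^{-2si}+1/T\big)\le C\big(2^{-i}\tau_*^\rho+\tau_j/T\big).$$

Finally, for $j=J_\rho+i$ with $i\ge1$, (7) directly gives $\|\nu_j\|_2\le C2^{-i/2}\tau_*^\rho$.

Substituting these bounds in (8) yields $\|x_{J+1}\|_2\le C\tau_*^\rho$. Since $\mu\|w_T-w^*\|\le\|y_{J+1}\|\le x_{J+1}+c_0\tau_*^\rho$, we conclude that
$$\mathbb E\|w_T-w^*\|^2\le C\tau_*^{2\rho}\le CT^{-\rho/(\rho-1)}.\qquad∎$$

### A.5 Proof of Theorem 2

We first construct a function that selection can change only slowly near $w^*$. Write $Y_k=\nabla F_k$, viewed as a differential operator, and $Y_I=Y_{i_1}\cdots Y_{i_l}$.

**Lemma 6.** *If $V_{m-1}\ne\mathbb R^d$, there is a smooth $\psi:\mathbb R^d\to\mathbb R$ with $\|\nabla\psi\|\ge\frac12$ everywhere and $(Y_I\psi)(w^*)=0$ for all $0\le|I|\le m-1$.*

**Proof.** Choose brackets $B_1,\dots,B_b$ of length at most $m-1$ so that, for each $l\le m-1$, the values at $w^*$ of those of length at most $l$ form a basis of $V_l$. Then $b<d$. The composition of flows
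$$t\mapsto e^{t_bB_b}\circ\dots\circ e^{t_1B_1}(w^*)$$
is an immersion at $0$. So there is a smooth $\psi$ near $w^*$ that vanishes on its local image and has $\|\nabla\psi(w^*)\|=1$. Differentiating at $t=0$ gives
$$(B_1^{a_1}\cdots B_b^{a_b}\psi)(w^*)=0\quad\text{for all }a_1,\dots,a_b\ge0.\tag{9}$$
Multiply the difference between $\psi$ and its linearization at $w^*$ by a cutoff of small radius $r$ that equals one near $w^*$. The gradient of the product is $O(r)$. This extends $\psi$ to $\mathbb R^d$ with $\|\nabla\psi\|\ge\frac12$ and preserves (9).

We claim that $(U_1\cdots U_l\psi)(w^*)=0$ whenever $U_i\in\mathcal L_{m_i}$ and $\sum_im_i\le m-1$. We induct on $l$; the case $l=0$ is $\psi(w^*)=0$. Swapping adjacent factors changes the expression by a product of $l-1$ factors that contains $[U_i,U_{i+1}]\in\mathcal L_{m_i+m_{i+1}}$. That product vanishes by induction, so the factors may be reordered freely.

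Write each $U_i$ as a linear combination of those $B_j$ of length at most $m_i$, plus a field in $\mathcal L_{m_i}$ that vanishes at $w^*$. Expand the product. A term containing a field that vanishes at $w^*$ is zero, as we see by moving that field to the far left. Every other term can be sorted into the form (9). ∎

Fix a selection method. Put $\mathcal E=\|w_T-w^*\|_2$ and $r_t=\sum_{i=t}^{T-1}h_i$. The numbers $r_t$ are deterministic, and all constants below are independent of the method. We have
$$\|w_T-w_t\|\le Gr_t.\tag{10}$$

**No round can be too long.** Condition on everything before the last local step of round $t$. The remaining noise in that round has covariance at least $\eta_t^2\sigma_0^2\sum_k\gamma_{t,k}^2\,I\succeq(\eta_t^2\sigma_0^2/N)I$. Hence $\|w_{t+1}-w^*\|_2\ge ch_t$. Together with (10), this gives
$$r_t\le C_1(\mathcal E+r_{t+1}).\tag{11}$$

**Late noise cannot be cancelled.** Fix $a<T$. Put $r=r_a$ and $b=(\sum_{t\ge a}h_t^2)^{1/2}$, and suppose that $r\le1$. Note that $b^2\le rb$. For any smooth $\chi$, (3) and Taylor's theorem give
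$$\chi(w_{t+1})-\chi(w_t)=-h_t\sum_k\gamma_{t,k}(Y_k\chi)(w_t)+h_t\langle\nabla\chi(w_t),\xi_t\rangle+O(h_t^2).\tag{12}$$
Since $m\le\rho$, Lemma 6 supplies a function $\psi$. Define
$$A_l=\max_{|I|=l}\ \max_{a\le t\le T}\|(Y_I\psi)(w_t)\|_2 .$$
For $1\le l\le m-1$, take $\chi=Y_I\psi$ with $|I|=l$, and sum (12) from any $t\ge a$ to $T-1$. Since $\chi(w^*)=0$, we have $\|\chi(w_T)\|_2\le C\mathcal E$. The martingale term has $L^2$ norm at most $Cb$. Thus
$$A_l\le C(\mathcal E+b+rA_{l+1}).$$
As $A_m\le C$, it follows that $A_1\le C(\mathcal E+b+r^{m-1})$.

Now take $\chi=\psi$ and sum (12) from $a$ to $T-1$. With $M=\sum_{t\ge a}h_t\langle\nabla\psi(w_t),\xi_t\rangle$, this gives
$$\|\psi(w_a)+M\|_2\le C(\mathcal E+rA_1+b^2)\le C(\mathcal E+rb+r^m).$$
The increments of $M$ are orthogonal to one another and to $\psi(w_a)$. The conditional covariance of $\xi_t$ is at least $\sigma_0^2I/(NE)$, and $\|\nabla\psi\|\ge\frac12$. So the left side is at least $cb$. If $r$ is at most a small constant $\bar r$, the term $Crb$ can be absorbed. Since $b\ge r/\sqrt T$ by Cauchy–Schwarz,
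$$r_a/\sqrt T\le C_2(\mathcal E+r_a^m)\qquad\text{whenever }r_a\le\bar r.\tag{13}$$

**Choosing the final stretch.** Let $x=\omega T^{-1/(2(m-1))}$, where the constant $\omega>0$ satisfies
$$2C_1\omega\le\bar r,\qquad(G+1)\omega\le\|w_0-w^*\|,\qquad C_2(2C_1)^m\omega^{m-1}\le\tfrac12 .$$
If $\mathcal E\ge x$, the theorem holds. Otherwise (10) gives $r_0\ge x$. Let $a$ be the last index with $r_a\ge x$. By (11), $r_a\le2C_1x\le\bar r$. Then (13) gives
$$x/\sqrt T\le C_2\mathcal E+x/(2\sqrt T).$$
Hence $\mathcal E^2\ge x^2/(4C_2^2T)=cT^{-m/(m-1)}$. ∎

### A.6 Proof of Theorem 3

**Part (a).** For a unit vector $z$, the numbers $\langle z,g_k\rangle$ sum to zero and are not all zero. The mean of the $K$ largest is therefore positive, and by compactness it is at least some $2a>0$ for all $z$. So if $\|w_t-w^*\|\le a/L$, then
$$\frac1K\sum_{k\in S_t}\langle\nabla F_k(w_t),\nabla f(w_t)\rangle\ge a\|\nabla f(w_t)\|.$$
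Elsewhere the left side is at least $\|\nabla f(w_t)\|^2\ge(\mu a/L)\|\nabla f(w_t)\|$.

Let $Q_t=(f(w_t)-f(w^*))^{1/2}$, and consider a stage in which $h_t=h$. By (3), $L$-smoothness and $\|\nabla f(w_t)\|\ge\sqrt{2\mu}\,Q_t$,
$$\mathbb E[Q_{t+1}^2\mid\text{past}]\le Q_t^2-chQ_t+Ch^2 .$$
By Jensen's inequality, there are constants $c_1,C_3$ such that $\mathbb E[Q_{t+1}-Q_t\mid\text{past}]\le-c_1h$ whenever $Q_t\ge C_3h$. Also $|Q_{t+1}-Q_t|\le Ch$, because $(f-f(w^*))^{1/2}$ is $\sqrt{L/2}$-Lipschitz.

We now use an exponential drift argument, as in Hajek (1982). For a small constant $\omega>0$, expanding the exponential to second order gives
$$\mathbb E[e^{\omega Q_{t+1}/h}\mid\text{past}]\le e^{-\omega c_1/2}e^{\omega Q_t/h}+C,$$
where the additive constant covers the case $Q_t<C_3h$. Let $n=\lfloor\sqrt T\rfloor$. If the stage starts with $Q\le c_1nh/2$, iterating shows that $\mathbb Ee^{\omega Q/h}\le C$ at its end. The stage therefore ends with $Q\le c_1nh/4$, except with probability $Ce^{-cn}$.

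This is exactly the starting condition for the next stage, whose step size is half as large. The condition holds for the first stage when $T$ is large. By a union bound, $Q_T\le Cn2^{-n}$ except with probability $Cne^{-cn}$. Strong convexity and the boundedness of the iterates complete the proof.

**Part (b).** Inequalities (10) and (11) do not use Assumption 3, so they apply here. Put $a=(G'-\max_k\|g_k\|)/2$ and $b=a/L$. Within distance $b$ of $w^*$, all client gradients have norm at most $G'-a$.

Let $t_0$ be the first index with $r_{t_0}\le b/(3G)$. We may assume that $\mathcal E$ is smaller than a suitable constant, since otherwise the claim holds. Then $r_{t_0}\ge c$, by (10) if $t_0=0$ and by (11) otherwise.

Put $n=\lceil\sqrt T\rceil$ and $\omega=a/(2(a+G))$, and set $r_t=0$ for $t\ge T$. Let $t$ be the first index in $t_0,t_0+n,t_0+2n,\dots$ with $r_{t+n}\le\omega r_t$. At most $n$ blocks precede it, so $r_t\ge c\omega^n$.

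Condition on the history before round $t$. If $\|w_t-w^*\|>2b/3$, then (10) gives $\|w_T-w^*\|\ge b/3\ge Gr_t$. Otherwise all later local iterates lie within $b$ of $w^*$. With conditional probability at least $\beta^{NEn}$, every noise vector in the next $n$ rounds has a component of size at least $G'$ along $z$, with the sign that pushes $\langle w_t-w^*,z\rangle$ away from zero (either fixed sign will do if it equals zero). On this event,
$$\|w_T-w^*\|\ge a(r_t-r_{t+n})-Gr_{t+n}\ge ar_t/2 .$$
Combining the two cases gives $\mathcal E^2\ge c\beta^{NEn}\omega^{2n}\ge ce^{-C\sqrt T}$. ∎

## B Depth of Generic Problems

**Proof of Proposition 1.** Since $\sum_kg_k=0$, we always have $\dim V_1\le N-1$ and
$$\dim V_2\le N-1+\binom N2=\frac{(N-1)(N+2)}2 .$$
Right-nested brackets span all brackets, so $\dim V_m\le N+\binom N2\sum_{l=2}^mN^{l-2}\le N^m$. These bounds prove the "only if" statements and the lower bound on $\rho$.

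Each remaining claim follows once some minor, which is a polynomial in the gradients and Hessians, is shown not to vanish identically. A bracket of length $l$ is a sum of products of $l$ gradient fields carrying $l-1$ derivatives in total. Its terms of degree $l-1$ in the Hessians contain no higher derivatives, and all other terms have smaller degree in the Hessians. It therefore suffices to give one quadratic example for each claim. The example need not be convex.

Take $w^*=0$, and use the fields $U_0=\nabla f$ and $U_i=\nabla F_i$ for $1\le i<N$, which have the same span as the client gradients. Write $U_i(w)=A_iw+b_i$. The symmetric matrices $A_i$ and the vectors $b_1,\dots,b_{N-1}$ are free, while $b_0=0$.

*Assumption 4.* Take $A_0=\operatorname{diag}(1,\dots,d)$ and $b_1=\mathbf 1$.

*Claim 1.* If $d\le N-1$, let the $b_i$ include a basis.

*Claim 2.* Let $N\le d\le(N-1)(N+2)/2$, and let $b_1,\dots,b_{N-1}$ be the first standard basis vectors. Assign the remaining basis vectors to distinct pairs $0\le i<j<N$. Call them $c_{ij}$, and put $c_{ij}=0$ for unused pairs. Set
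$$A_i=\sum_{j>i}\big(c_{ij}b_j^\top+b_jc_{ij}^\top\big).$$
For $i<j$ we get $[U_i,U_j](0)=A_jb_i-A_ib_j=-c_{ij}$. Hence $V_2=\mathbb R^d$.

*Claim 3.* Index the coordinates by a rooted tree with $d$ vertices and height at most $\lceil\log_{N-1}d\rceil$, in which the edges from each vertex to its children have distinct labels in $\{0,\dots,N-2\}$. For $i\le N-2$, let $b_i=0$ and let $A_i$ be the adjacency matrix of the edges labelled $i$. Let $U_{N-1}$ be the constant field equal to the basis vector of the root.

For a constant field $v$, the bracket $[U_i,v]=-A_iv$ is again constant. If a vertex has a child along label $i$, then $A_i$ sends its basis vector to that of the child, possibly plus that of its parent. By induction, the constant field of each vertex at distance $l$ from the root lies in $\mathcal L_{l+1}$. Hence $\rho\le1+\lceil\log_{N-1}d\rceil$. ∎
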